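\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Acc}{\mathrm{Accelerate}}
\newcommand{\Cor}{\mathrm{Correct}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Multilevel Sketching Approach to Convexified Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convexified matching imputes counterfactual outcomes from an $n\times m$ coupling that minimizes a quadratic function plus $\lambda$ times the entropy. Hur and Liang compute this coupling by iterations that each use one Sinkhorn call and one multiplication by a dense kernel matrix. We identify a condition number $\kappa$ that is $m$ times smaller than theirs for uniformly weighted treated units. Their fixed-point iteration contracts when $\kappa<1$, and this threshold is sharp for every column marginal. Our main result is a multilevel sketching algorithm for $\kappa\ge1$. Up to logarithmic factors, it uses $\sqrt\kappa$ Sinkhorn calls but only $1+\sqrt{\kappa/n}$ kernel multiplications. With $N=\max\{n,m\}$ and $\omega$ the matrix multiplication exponent, it reaches high accuracy in $O(N^{\omega+\delta}+N^{2+\delta}\sqrt\kappa)$ operations for every $\delta>0$, where acceleration alone gives $N^{\omega+\delta}\sqrt\kappa$. The first term cannot be lowered without a faster algorithm for Boolean matrix multiplication. At the regularization level recommended for inference, the total cost is $O(N^{5/2+\delta})$.
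\end{abstract}

{\small\textbf{\textit{Keywords---}} Optimal coupling, entropic regularization, Sinkhorn algorithm, sketching, recursive preconditioning, matrix multiplication.}

\section{Introduction}

To decide whether a treatment helped an individual, one needs an estimate of the outcome that was not observed. Hur and Liang \cite{HL} build such estimates from a coupling between $n$ control units and $m$ treated units. Their coupling minimizes
\[
\tfrac12\langle\pi,H\pi\rangle+\langle C,\pi\rangle+\lambda h(\pi),
\]
where $h$ is the entropy function and $H$ is $m$ times the kernel matrix of the controls. They prove two convergence theorems, both assuming an exact Sinkhorn subroutine. If $\lambda>\|H\|_\infty$, a fixed-point iteration contracts by the factor $\|H\|_\infty/\lambda$. For any $\lambda\ge0$, mirror descent has objective error at most $(\|H\|_\infty+\lambda)\log(nm)/T$ after $T$ steps. For a bounded kernel, the first theorem requires $\lambda$ of order $m$, whereas their analysis of confidence intervals recommends $\lambda$ of order $1/n$. This paper studies the cost of the problem when $\lambda$ is that small. We draw on three lines of work: accelerated gradient methods, sketching, and recursive preconditioning.

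The matching objective is a barycentric weak transport cost \cite{GRST}, and mirror descent with Sinkhorn projections is a common solver for such costs \cite{PCK,Mroueh}. General theory already improves the second theorem of \cite{HL}. Up to logarithms, relative strong convexity \cite{LFN} gives $1+\|H\|_\infty/\lambda$ iterations, and acceleration \cite{Nes04,Nes05} gives the square root of this number. Accelerated dual methods with an inexact Sinkhorn oracle are analyzed for other quadratic matching problems in \cite{RGK,HGFV}. We use such a method as a building block, after replacing $\|H\|_\infty/\lambda$ by a smaller condition number $\kappa$ that accounts for the marginals. Recent work also goes beyond the square-root rate for matrix games and for minimization over the $\ell_1$ ball \cite{KOS,Ouyang,MBGM}. Applied to couplings, however, all of these methods form a product $H\pi$ at every iteration. For $n=m=N$ that product costs $N^{\omega+o(1)}$ operations, while an entropic transport problem can be solved in $N^{2+o(1)}$ \cite{CKL}. The kernel multiplications therefore dominate the asymptotic cost.

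Sketching makes these multiplications cheaper. The iterative Hessian sketch of Pilanci and Wainwright \cite{PW} solves a constrained least squares problem through a sequence of problems with a low-rank Hessian. Random projections preserve a quadratic form up to a constant factor and an additive multiple of the squared $\ell_1$ norm, as in the restricted eigenvalue bounds of \cite{RWY}. We observe that the entropy absorbs this additive error column by column. One sketch of rank about $\kappa$ then serves all $m$ columns and all couplings, with no assumption on the spectrum of $H$. A single sketch is not enough, since at $\lambda\asymp1/n$ its rank is about $n$.

Recursive preconditioning supplies the remaining step. It is central to the Laplacian solver of Spielman and Teng \cite{ST}, and it has been combined with sketching for dense linear systems \cite{DMY,DS}. These works and \cite{PW} are the closest to ours in method. We build an analogous chain for a constrained, nonquadratic problem by alternating two reductions. The first shrinks the quadratic term by an accelerated proximal scheme, as in \cite{FGKS,LMH}. The second sketches the shrunken term to a lower rank. A sketch of rank $r$ is then used about $\sqrt{\kappa/r}$ times, and each use costs about $N^2r^{\omega-2}$ operations because all columns share the sketch. Since $\omega<5/2$, no level of sketches costs much more than $N^2\sqrt\kappa$.

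The results are as follows. Theorem~\ref{thm:contraction} lowers the contraction threshold of \cite{HL} to its sharp value. Theorem~\ref{thm:momentum} records what standard acceleration gives with the new condition number. The main result, Theorem~\ref{thm:main}, keeps that number of Sinkhorn calls up to logarithms and removes almost all kernel multiplications. Theorem~\ref{thm:time} concludes that the running time is the sum $N^\omega+N^2\sqrt\kappa$ in place of the product $N^\omega\sqrt\kappa$, up to a factor $N^\delta$. Proposition~\ref{prop:hardness} shows that the problem is at least as hard as Boolean matrix multiplication.

\paragraph{Notation} For matrices, $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, the norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, and $X_j$ is the $j$-th column. For a positive semidefinite matrix $M\succeq0$, put $\|X\|_M^2=\langle X,MX\rangle$. The all-ones vector in $\R^n$ is $1_n$. Throughout, $n,m\ge2$ and $N=\max\{n,m\}$. Running times count real arithmetic operations, including square roots and logarithms. The exponent of matrix multiplication satisfies $\omega<2.38$ \cite{CW}.

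\section{Problem: Entropic Quadratic Coupling}

\subsection{Formulation}
Fix probability vectors $a\in\R^n$ and $b\in\R^m$ with positive entries, and let
\[
\Pi=\{\pi\in\R_+^{n\times m}:\pi1_m=a,\ \pi^\top1_n=b\},\qquad h(\pi)=\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{e}.
\]
Unless stated otherwise, $\lambda>0$. For symmetric $M\in\R^{n\times n}$ and $C\in\R^{n\times m}$, define
\[
f_{M,C}(\pi)=\tfrac12\langle\pi,M\pi\rangle+\langle C,\pi\rangle+\lambda h(\pi).
\]
The problem in Theorems 1 and 2 of \cite{HL} is
\begin{equation}\label{eq:problem}
\min_{\pi\in\Pi}f_{H,C}(\pi).
\end{equation}
If $M\succeq0$, then $f_{M,C}$ has a unique minimizer on $\Pi$, which we denote by $S_M(C)$. The Sinkhorn algorithm \cite{Sinkhorn,Cuturi} computes $S_0(C)$, and the fixed-point operator of \cite{HL} is
\[
T_\lambda(\pi)=S_0(C+H\pi).
\]
A \emph{kernel multiplication} is a product of $H$ with an $n\times m$ matrix.

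\subsection{The Condition Number}
The quadratic term acts on each column separately. We therefore use the usual norm for a product of simplices, together with a constant determined by the column marginal:
\[
\|X\|_b^2=\sum_{j=1}^m\frac{\|X_j\|_1^2}{b_j},\qquad
\beta=\text{the largest eigenvalue of }\mathrm{diag}(b)-bb^\top.
\]
One has $0<\beta\le\min\{1/2,\max_jb_j\}$, and $\beta=1/m$ for uniform $b$. Set
\[
\kappa(M)=\frac{\beta\|M\|_\infty}{\lambda},\qquad \kappa=\kappa(H).
\]
The Cauchy--Schwarz inequality gives $\|X\|_1\le\|X\|_b$, and $\Pi$ has diameter at most $2$ in $\|\cdot\|_b$. Differences of couplings lie in $V=\{X:X1_m=0,\ X^\top1_n=0\}$.

A \emph{Sinkhorn call of accuracy $\eta$} returns a coupling within $\eta$ of $S_0(C)$ in $\|\cdot\|_b$, by any method. The analysis of \cite{HL} takes $\eta=0$.

\begin{proposition}\label{prop:geometry}
The following hold.
\begin{enumerate}
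\item[(i)] For $X,Y\in V$ and symmetric $M$,
\[
\sum_j\|X_j\|_1^2\le\beta\|X\|_b^2,\qquad |\langle X,MY\rangle|\le\lambda\kappa(M)\|X\|_b\|Y\|_b.
\]
\item[(ii)] If $M\succeq0$, $P=S_M(C)$, and $\pi\in\Pi$, then
\begin{equation}\label{eq:growth}
f_{M,C}(\pi)-f_{M,C}(P)\ge\tfrac12\|\pi-P\|_M^2+\tfrac\lambda2\|\pi-P\|_b^2.
\end{equation}
Consequently, $\Delta=S_M(C)-S_M(C')$ satisfies
\begin{equation}\label{eq:monotone}
\|\Delta\|_M^2+\lambda\|\Delta\|_b^2\le-\langle C-C',\Delta\rangle,
\end{equation}
and in particular $\|\Delta\|_b\le\|C-C'\|_\infty/\lambda$.
\item[(iii)] If $A,B\succeq0$ and $P=S_A(C)$, then $P=S_B(C+(A-B)P)$.
\end{enumerate}
\end{proposition}

\section{Optimization: Contraction, Momentum, and Sketching}

\subsection{The Sharp Contraction Threshold}
We begin with the fixed-point algorithm of \cite{HL}, unchanged. As in their first theorem, $H$ may be indefinite.

\begin{theorem}\label{thm:contraction}
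For every symmetric $H$ and all $\pi,\pi'\in\Pi$,
\[
\|T_\lambda(\pi)-T_\lambda(\pi')\|_b\le\kappa\|\pi-\pi'\|_b.
\]
If $\lambda>\beta\|H\|_\infty$, then \eqref{eq:problem} has a unique minimizer $\pi^\star$, and the iterates $\pi^{(k+1)}=T_\lambda(\pi^{(k)})$ satisfy $\|\pi^{(k)}-\pi^\star\|_1\le2\kappa^k$ from every $\pi^{(0)}\in\Pi$.

Conversely, fix any $b$ and any $L,\lambda>0$ with $\lambda<\beta L$. Take $n=2$, $a=(\frac12,\frac12)$, and $C=0$. There is $H\succeq0$ with $\|H\|_\infty=L$ for which $T_\lambda$ has an orbit of period two. For $-H$, problem \eqref{eq:problem} has more than one minimizer.
\end{theorem}

\begin{remark}
The threshold and the contraction factor of \cite[Theorem 1]{HL} both improve by the factor $1/\beta$. This factor is always at least $2$, and it equals $m$ for uniform $b$. No smaller threshold depending only on $b$ and $\|H\|_\infty$ is valid.
\end{remark}

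\subsection{Momentum}
For $t\in[0,1)$, Algorithm~\ref{alg:momentum} computes $S_M$ from approximate evaluations of $S_{tM}$. It is Nesterov's method \cite{Nes04} applied to a dual function. All its iterates are couplings. When $t=0$, each evaluation is a Sinkhorn call.

\begin{algorithm}[ht]
\caption{$\mathrm{Momentum}(M,t,\tau,C,X,T)$}\label{alg:momentum}
\begin{algorithmic}[1]
\REQUIRE $M\succeq0$, $t\in[0,1)$, $\tau\in(0,1]$, a cost $C$, a coupling $X$, and an integer $T$.
\STATE $x_0\leftarrow X$ and $v_0\leftarrow X$.
\FOR{$k=0,\ldots,T-1$}
\STATE $y_k\leftarrow(x_k+\tau v_k)/(1+\tau)$.
\STATE $p_k\leftarrow$ a coupling approximating $S_{tM}(C+(1-t)My_k)$.
\STATE $x_{k+1}\leftarrow(1-\tau^2)y_k+\tau^2p_k$ and $v_{k+1}\leftarrow(1-\tau)v_k+\tau p_k$.
\ENDFOR
\RETURN a coupling $p_T$ approximating $S_{tM}(C+(1-t)Mx_T)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:momentum}
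Let $H\succeq0$ and $\pi^\star=S_H(C)$. Run Algorithm~\ref{alg:momentum} from any coupling, with $M=H$, $t=0$, $\tau=(1+\kappa)^{-1/2}$, and Sinkhorn calls of accuracy $\eta$. Then
\[
\|p_T-\pi^\star\|_1\le\sqrt{8\kappa(1+\kappa)}\,e^{-\tau T/2}+(1+\sqrt{8\kappa})\,\eta.
\]
If $\eta=0$, then also $f_{H,C}(p_T)-f_{H,C}(\pi^\star)\le4\beta\|H\|_\infty(1+\kappa)^2e^{-\tau T}$.
\end{theorem}

\begin{remark}\label{rem:zero}
The function $h$ varies by at most $\log(nm)$ on $\Pi$. Hence the minimizer for $\lambda'=\lambda+\epsilon/(2\log(nm))$ is $\epsilon/2$-optimal for the original objective, even if $\lambda=0$. Up to logarithms, objective error $\epsilon$ therefore takes $1+\sqrt{\beta\|H\|_\infty/\max\{\lambda,\epsilon\}}$ Sinkhorn calls. The corresponding count in \cite[Theorem 2]{HL} is $(\|H\|_\infty+\lambda)/\epsilon$.
\end{remark}

\subsection{Multilevel Sketching}
Theorem~\ref{thm:momentum} still uses one kernel multiplication per Sinkhorn call. The next proposition provides a low-rank substitute for the kernel. Put $\mu=\lambda/\beta$, so that $\kappa(M)=\|M\|_\infty/\mu$.

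\begin{proposition}\label{prop:sketch}
There is an absolute constant $c_0$ with the following property. Let $A\succeq0$, and let $F\in\R^{d\times n}$ satisfy $0\preceq F^\top F-A\preceq(\mu/20)I$. Let $G\in\R^{r\times d}$ have independent uniform $\pm1$ entries, and set $B=(GF)^\top(GF)/r$. If $q\in(0,1)$ and
\[
r\ge c_0\big((1+\kappa(A))\log(2n)+\log(1/q)\big),
\]
then with probability at least $1-q$ we have $\kappa(B)\le(6\kappa(A)+1)/5$ and
\begin{equation}\label{eq:sketch}
|\langle X,(A-B)X\rangle|\le\tfrac14\big(\|X\|_B^2+\lambda\|X\|_b^2\big)\qquad\forall X\in V.
\end{equation}
\end{proposition}

Under \eqref{eq:sketch}, the map $P\mapsto S_B(C+(A-B)P)$ is a contraction with fixed point $S_A(C)$; see Lemma~\ref{lem:correct}. The operator $T_\lambda$ is the case $A=H$, $B=0$. Keeping a sketch inside the subproblem thus restores contraction when $\kappa$ is large. The subproblem is solved by shrinking its matrix and sketching again.

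\paragraph{The chain}
Assume $H\succeq0$ and $\kappa\ge1$, and fix an integer $D\ge1$. Let $\bar\kappa=\min\{\kappa,n\}$ and
\[
\kappa_0=\kappa,\qquad
\kappa_\ell=\bar\kappa^{(D+1-\ell)/D}\quad(1\le\ell\le D+1),\qquad
\tau_\ell=\sqrt{\frac{\kappa_{\ell+1}}{2\kappa_\ell}}\quad(0\le\ell\le D).
\]
Put $t_\ell=\tau_\ell^2$ for $\ell<D$, and $t_D=0$. Starting from $M_0=H$, define $A_{\ell+1}=t_\ell M_\ell$. For $1\le\ell\le D$, let $M_\ell$ be the sketch of $A_\ell$ given by Proposition~\ref{prop:sketch}, with fresh random signs and
\[
r_\ell=\lceil3c_0\kappa_\ell\log(2DN)\rceil.
\]
We store it as $M_\ell=F_\ell^\top F_\ell$ with $F_\ell\in\R^{r_\ell\times n}$. The factor $F$ used to sketch $A_1$ is a Cholesky factor of $A_1+(\mu/20)I$. For $\ell\ge2$ it is $\sqrt{t_{\ell-1}}F_{\ell-1}$. The chain ends with $A_{D+1}=0$.

In Algorithm~\ref{alg:multi}, the routine $\Acc_\ell$ approximates $S_{M_\ell}(C)$, and $\Cor_\ell$ approximates $S_{A_\ell}(C)$. Each receives a coupling $X$ within $\rho$ of its target and returns a coupling within $\eta$ of it. We set $\Gamma=8\kappa^2$.

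\begin{algorithm}[ht]
\caption{$\mathrm{Multilevel}(H,C,D,\epsilon)$}\label{alg:multi}
\begin{algorithmic}[1]
\STATE Build the chain. Set $X\leftarrow ab^\top$ and $\rho\leftarrow2$.
\STATE While $\rho>\epsilon$, set $X\leftarrow\Acc_0(C,X,\rho,\rho/2)$ and $\rho\leftarrow\rho/2$.
\RETURN $X$.
\end{algorithmic}
\smallskip
\textbf{Routine} $\Acc_\ell(C,X,\rho,\eta)$
\begin{algorithmic}[1]
\STATE $T\leftarrow\lceil2\tau_\ell^{-1}\log(\Gamma\rho/\eta)\rceil$.
\RETURN $\mathrm{Momentum}(M_\ell,t_\ell,\tau_\ell,C,X,T)$, where each required $S_{A_{\ell+1}}(C')$ is approximated by $\Cor_{\ell+1}(C',X,\Gamma\rho,\eta/\Gamma)$.
\end{algorithmic}
\smallskip
\textbf{Routine} $\Cor_\ell(C,X,\rho,\eta)$
\begin{algorithmic}[1]
\STATE If $\ell=D+1$, return the output of a Sinkhorn call of accuracy $\eta$ with cost $C$.
\STATE $P\leftarrow X$.
\STATE Repeat $\lceil\log_2(\Gamma\rho/\eta)\rceil$ times: $P\leftarrow\Acc_\ell(C+(A_\ell-M_\ell)P,X,\Gamma\rho,\eta/\Gamma)$.
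\RETURN $P$.
\end{algorithmic}
\end{algorithm}

Suppose that square matrices of order $p$ are multiplied in $O(p^\alpha)$ operations, where $2<\alpha\le3$. One kernel multiplication then costs $O(W)$, with $W=n^2m\min\{n,m\}^{\alpha-3}$.

\begin{theorem}[Main result]\label{thm:main}
Let $H\succeq0$, $\kappa\ge1$, $\epsilon\in(0,1)$, and $\Lambda=\log(2\kappa)$. With probability at least $1-1/N$, for every $C$, Algorithm~\ref{alg:multi} returns a coupling $\pi$ with $\|\pi-S_H(C)\|_1\le\epsilon$. It uses
\begin{enumerate}
\item[(i)] $O\big(\sqrt\kappa\,\Lambda^{2D+1}\log(2/\epsilon)\big)$ Sinkhorn calls, for which accuracy $\epsilon/(2\Gamma^{2D+1})$ suffices;
\item[(ii)] $O\big((1+\sqrt{\kappa/n})\,\Lambda^2\log(2/\epsilon)\big)$ kernel multiplications;
\item[(iii)] a total of
\[
O\Big(\big(n^\alpha+W(1+\sqrt{\kappa/n})+nm\sqrt\kappa\big)\;n^{1/(2D)}\Lambda^{2D+2}\log^2N\,\log(2/\epsilon)\Big)
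\]
operations outside the Sinkhorn calls, including the construction of the chain.
\end{enumerate}
The implied constants depend only on $D$ and on the multiplication algorithm.
\end{theorem}

\begin{remark}
Theorem 1 of \cite{HL} gives a logarithmic number of kernel multiplications when $\lambda\ge2\|H\|_\infty$. Part (ii) gives such a count, up to the factor $\Lambda^2$, whenever $\kappa\le n$. For uniform $b$ this means $\lambda\ge\|H\|_\infty/(nm)$. No assumption is made on the rank of $H$, the cost $C$, or the smallest entries of the marginals.
\end{remark}

\section{Complexity: Running Time and Hardness}

To charge for the Sinkhorn calls, we use the following result of Chen et al.\ \cite[Theorem 10.13 and Section 10.2]{CKL}, specialized to the complete bipartite graph. Fix a constant $c\ge1$ and let $U=\exp(\log^cN)$. Suppose that the entries of $a$, $b$, and a cost $C'$ are rationals of magnitude at most $U$ with a common denominator at most $U$. Then a randomized algorithm finds, with high probability and in $(nm)^{1+o(1)}$ time, a coupling that minimizes $\langle C',\pi\rangle+h(\pi)$ up to additive error $1/U$.

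\begin{theorem}\label{thm:time}
Fix $\delta>0$ and $c\ge1$. Let $H\succeq0$, and let the entries of $a,b$ have a common denominator at most $U=\exp(\log^cN)$. Each of the following tasks can be carried out with success probability at least $1-2/N$.
\begin{enumerate}
\item[(i)] If $\lambda>0$, $\epsilon\in(0,1)$, and $\|H\|_\infty/\lambda$, $\|C\|_\infty/\lambda$, $1/\epsilon$ are at most $U$, compute $\pi\in\Pi$ with $\|\pi-S_H(C)\|_1\le\epsilon$ in
\[
O\big(N^{\omega+\delta}+N^{2+\delta}\sqrt\kappa\big)\quad\text{operations.}
\]
\item[(ii)] If $\lambda\ge0$, $\epsilon>0$, and $\|H\|_\infty$, $\|C\|_\infty$, $\lambda$ are at most $U\epsilon$, compute $\pi\in\Pi$ with objective error at most $\epsilon$ in
\[
O\Big(N^{\omega+\delta}+N^{2+\delta}\sqrt{\beta\|H\|_\infty/\max\{\lambda,\epsilon\}}\Big)\quad\text{operations.}
\]
\end{enumerate}
\end{theorem}

The problem contains a matrix product even when it is very well conditioned.

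\begin{proposition}\label{prop:hardness}
Let $N=4p$. The product of two $p\times p$ matrices with entries $\pm1$ can be recovered, with $N^2\log^{O(1)}N$ additional operations, from a coupling within $N^{-10}$ of the minimizer of one instance of \eqref{eq:problem} in $\|\cdot\|_1$. This instance has $n=m=N$, uniform marginals, $\lambda=\|C\|_\infty=1$, $H\succeq0$, and $\kappa\le1$.
\end{proposition}

\begin{remark}
A product of $0/1$ matrices reduces to a product of sign matrices in $O(p^2)$ operations. For $\kappa\le N^{2(\omega-2)}$, the bound in Theorem~\ref{thm:time}(i) is $O(N^{\omega+\delta})$. Any exponent below $\omega$ in this range would therefore also be an exponent for Boolean matrix multiplication.
\end{remark}

\section{Applications: Kernel Synthetic Coupling}

\subsection{Uniform Weights on the Treated}
In the matching problem of \cite{HL}, $n=N_c$ and $m=N_t$ count the control and treated units. The marginal $b$ is uniform, $H=N_tK_{cc}$, and $C=-K_{ct}$, where $K_{cc}$ and $K_{ct}$ are the control--control and control--treated kernel matrices. Hence
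\[
\kappa=\|K_{cc}\|_\infty/\lambda,
\]
which does not grow with the sample size for a bounded kernel and fixed $\lambda$.

Their simulation uses a Gaussian kernel with $N_t=200$ and $N_c=300$. There the contraction threshold falls from $200$ to $1$. For $\lambda=0.001$ and $\ell_1$ error $0.01$, their Theorem 2 prescribes about $4\times10^{10}$ Sinkhorn calls, and Theorem~\ref{thm:momentum} prescribes fewer than $800$. These figures compare guarantees, not observed iteration counts.

For a fixed signal-to-noise ratio and confidence level, Section 3.3 of \cite{HL} recommends $\lambda\asymp1/N_c$. Table~\ref{tab:comparison} compares the bounds at this level.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lccc}
\hline
Method & Sinkhorn calls & Kernel products & Operations\\
\hline
\cite[Theorem 2]{HL} & $N^2/\epsilon^2$ & $N^2/\epsilon^2$ & $N^{\omega+2}/\epsilon^2$\\
Relative strong convexity \cite{LFN} & $N^2$ & $N^2$ & $N^{\omega+2}$\\
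Acceleration with constant $\|H\|_\infty$ & $N$ & $N$ & $N^{\omega+1}$\\
Theorem~\ref{thm:momentum} & $N^{1/2}$ & $N^{1/2}$ & $N^{\omega+1/2}$\\
Theorems~\ref{thm:main} and \ref{thm:time} & $N^{1/2}$ & $1$ & $N^{5/2}$\\
\hline
\end{tabular}
\caption{\small Bounds for $\ell_1$ error $\epsilon$ with a bounded kernel, $N_c\asymp N_t\asymp N$, and $\lambda\asymp1/N$. Logarithmic factors are omitted, as is a factor $N^\delta$ in the last column. Every method is charged $N^{2+o(1)}$ per Sinkhorn call.}
\label{tab:comparison}
\end{table}

Two further benchmarks are informal estimates only. If the cube-root iteration counts of \cite{Ouyang,MBGM} transferred to our $\kappa$ with no overhead, they would give $N^{\omega+1/3}$ operations. Accelerated variance reduction \cite{AZ} over the columns of $H$ suggests $N^{(\omega+3)/2}$. Both exceed $N^{5/2}$ under every known bound on $\omega$, including the bound $9/4$ of the recent preprint \cite{OAI}.

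The gain does not depend on fast multiplication. For any $\alpha\in[5/2,3]$, Theorem~\ref{thm:main} gives $N^{\alpha+\delta}$ operations in this regime, while Theorem~\ref{thm:momentum} gives about $N^{\alpha+1/2}$.

\subsection{General Weights on the Treated}
The formulation of \cite{HL} for the average treatment effect has a nonuniform $b$ and the quadratic term $\frac12\sum_j\pi_j^\top K_{cc}\pi_j/b_j$. It falls outside their convergence theorems. Our upper bounds extend to it, again with $\kappa=\|K_{cc}\|_\infty/\lambda$. Take $H=K_{cc}$, replace each product $MX$ with an $n\times m$ matrix $X$ by $MX\,\mathrm{diag}(b)^{-1}$, and replace $\beta$ by $1$. The column sums in Proposition~\ref{prop:geometry}(i) and in the proof of Proposition~\ref{prop:sketch} then carry the weights $1/b_j$. The required estimate becomes the identity $\sum_j\|X_j\|_1^2/b_j=\|X\|_b^2$, and the other steps are unchanged.

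\section{Conclusion}
The condition number $\kappa=\beta\|H\|_\infty/\lambda$ gives the sharp worst-case threshold for the fixed-point algorithm of Hur and Liang. For $\kappa\ge1$, the entropy allows a chain of low-rank sketches to stand in for the kernel. The total cost is then, up to a factor $N^\delta$, that of one matrix product plus $\sqrt\kappa$ entropic transport problems. We have not proved that the term $N^2\sqrt\kappa$ is necessary. Theorem~\ref{thm:time} is an asymptotic statement that relies on fast matrix multiplication and an almost-linear flow solver, and we have not tested the multilevel algorithm numerically.

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:geometry}}
\begin{proof}
(i) Let $\Sigma=\mathrm{diag}(b)-bb^\top\succeq0$. Given $z\in\R^m$ with $\sum_jz_j=0$, put $y_j=z_j/b_j$. Then $\Sigma y=z$, so
\begin{equation}\label{eq:scalar}
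\|z\|_2^2=y^\top\Sigma^2y\le\beta\,y^\top\Sigma y=\beta\sum_jz_j^2/b_j.
\end{equation}
Equality holds if $\Sigma z=\beta z$, since then $\beta y^\top z=y^\top\Sigma z=\|z\|_2^2$.

The columns of $X\in V$ sum to zero, so each $\|X_j\|_1$ is at most the sum of the others. These numbers are therefore the side lengths of a closed, possibly degenerate, planar polygon. That is, there are $\zeta_j\in\R^2$ with $\|\zeta_j\|_2=\|X_j\|_1$ and $\sum_j\zeta_j=0$. Applying \eqref{eq:scalar} to both coordinates and adding proves the first claim. The second follows from
\[
|\langle X,MY\rangle|\le\|M\|_\infty\sum_j\|X_j\|_1\|Y_j\|_1
\]
and the Cauchy--Schwarz inequality.

(ii) All entries of $P$ are positive. Otherwise the derivative of $f_{M,C}$ at $P$ in the direction $ab^\top-P$ would be $-\infty$. Hence $\nabla f_{M,C}(P)$ is orthogonal to $V$, and
\[
f_{M,C}(\pi)-f_{M,C}(P)=\tfrac12\|\pi-P\|_M^2+\lambda\sum_jb_j\,\mathrm{KL}\big(\pi_j/b_j\,\|\,P_j/b_j\big).
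\]
Pinsker's inequality in each column gives \eqref{eq:growth}. Adding \eqref{eq:growth} for $C$ at $\pi=S_M(C')$ to the same inequality with $C$ and $C'$ exchanged gives \eqref{eq:monotone}. The last claim follows from $\|\Delta\|_1\le\|\Delta\|_b$.

(iii) The convex functions $f_{A,C}$ and $f_{B,C+(A-B)P}$ have the same gradient at $P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:contraction}}
\begin{proof}
Put $\Delta=T_\lambda(\pi)-T_\lambda(\pi')$. By \eqref{eq:monotone} with $M=0$ and Proposition~\ref{prop:geometry}(i),
\[
\lambda\|\Delta\|_b^2\le-\langle H(\pi-\pi'),\Delta\rangle\le\lambda\kappa\|\pi-\pi'\|_b\|\Delta\|_b.
\]
This is the Lipschitz bound.

Next, every minimizer $P$ of \eqref{eq:problem} is a fixed point, even for indefinite $H$. Indeed, for $\pi\in\Pi$ and $u\in(0,1]$, convexity of $h$ gives
\[
0\le f_{H,C}(P+u(\pi-P))-f_{H,C}(P)\le u\big(\langle C+HP,\pi-P\rangle+\lambda h(\pi)-\lambda h(P)\big)+O(u^2).
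\]
Dividing by $u$ and letting $u\to0$ shows that $P=T_\lambda(P)$. A minimizer exists by compactness. If $\kappa<1$, the Lipschitz bound shows that it is the only fixed point. The error bound follows because $\Pi$ has diameter at most $2$.

For the converse, let $s=(1,-1)^\top$ and $H=Lss^\top$. The couplings are the matrices $\pi(z)=ab^\top+\frac12sz^\top$ with $\sum_jz_j=0$ and $|z_j|\le b_j$. They satisfy $H\pi(z)=Lsz^\top$. The function
\[
\varphi(z)=f_{-H,0}(\pi(z))=-\tfrac L2\|z\|_2^2+\lambda h(\pi(z))
\]
is even. Let $z$ be a unit eigenvector of $\Sigma$ with eigenvalue $\beta$. Its entries sum to zero because $\Sigma1_m=0$. By Taylor expansion and the equality case of \eqref{eq:scalar},
\[
\varphi(uz)-\varphi(0)=\frac{u^2}{2}\Big(\frac\lambda\beta-L\Big)+O(u^3),
\]
which is negative for small $u\ne0$. Thus $\varphi$ has minimizers $\pm\bar z$ with $\bar z\ne0$.

Both $\pi(\bar z)$ and $\pi(-\bar z)$ are fixed points of the operator for $-H$, so $S_0(\mp Ls\bar z^\top)=\pi(\pm\bar z)$. The operator for $H$ therefore exchanges $\pi(\bar z)$ and $\pi(-\bar z)$.
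\end{proof}

\subsection{Proof of Theorem \ref{thm:momentum}}
We analyze Algorithm~\ref{alg:momentum} for general $t$, since Theorem~\ref{thm:main} needs this. The argument is the usual potential proof for Nesterov's method with gradient errors; compare \cite{SLB}. The \emph{target} of $p_k$ is the exact value that it approximates.

\begin{lemma}\label{lem:momentum}
Let $M\succeq0$, $\chi=\kappa(M)$, $\pi^\star=S_M(C)$, and $\|X-\pi^\star\|_b\le\rho$. Run Algorithm~\ref{alg:momentum} with $\tau^{-2}\ge(1+\chi)/(1+t\chi)$. All distances in the following statements are in $\|\cdot\|_b$.
\begin{enumerate}
\item[(i)] If $0\le k\le T$ and $p_0,\ldots,p_{k-1}$ are within $\eta$ of their targets, then the target of $p_k$ is within $\sqrt2\chi(\rho/\tau+2\eta)$ of $\pi^\star$.
\item[(ii)] If $p_0,\ldots,p_T$ are within $\eta$ of their targets, then
\[
\|p_T-\pi^\star\|_b\le\eta+\sqrt{2\chi}\big(e^{-\tau T/2}\rho/\tau+2\eta\big).
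\]
\item[(iii)] If $t=0$ and all evaluations are exact, then $f_{M,C}(p_T)-f_{M,C}(\pi^\star)\le\lambda\chi\rho^2\tau^{-4}e^{-\tau T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The dual function.} Write $\langle Y,Z\rangle_M=\langle Y,MZ\rangle$. This is an inner product on the quotient of $\R^{n\times m}$ by $\{Y:MY=0\}$, and gradients below are taken in that Euclidean space. Define
\[
R(Y)=S_{tM}(C+(1-t)MY),\qquad
E(Y)=\tfrac12\|Y\|_M^2-\min_{\pi\in\Pi}\Big\{\frac{f_{tM,C}(\pi)}{1-t}+\langle Y,\pi\rangle_M\Big\}.
\]
The minimum is concave in $Y$ and is attained only at $R(Y)$. Hence $E$ is $1$-strongly convex, and $\nabla E(Y)=Y-R(Y)$ by Danskin's theorem.

For $\Delta=R(Y)-R(Y')$, Proposition~\ref{prop:geometry} gives
\[
t\|\Delta\|_M^2+\lambda\|\Delta\|_b^2\le(1-t)\|Y-Y'\|_M\|\Delta\|_M,\qquad\|\Delta\|_M^2\le\lambda\chi\|\Delta\|_b^2.
\]
It follows that
\begin{equation}\label{eq:lipschitz}
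\|\Delta\|_M\le\frac{(1-t)\chi}{1+t\chi}\|Y-Y'\|_M,\qquad
\|\Delta\|_b\le\sqrt{\chi/\lambda}\,\|Y-Y'\|_M.
\end{equation}
So $\nabla E$ is Lipschitz with constant $(1+\chi)/(1+t\chi)\le\tau^{-2}$.

By Proposition~\ref{prop:geometry}(iii), $R(\pi^\star)=\pi^\star$. Thus $\pi^\star$ minimizes $E$, with value $E^\star=-f_{M,C}(\pi^\star)/(1-t)$. Applying \eqref{eq:growth} to the problem defining $R(Y)$, at the point $\pi^\star$, gives
\begin{equation}\label{eq:recover}
(1-t)(E(Y)-E^\star)\ge\tfrac{1-t}2\|Y-\pi^\star\|_M^2+\tfrac\lambda2\|R(Y)-\pi^\star\|_b^2.
\end{equation}

\emph{An exact step.} Let $\cL(x,v)=E(x)-E^\star+\frac12\|v-\pi^\star\|_M^2$. Drop the index $k$, and put $g=\nabla E(y)$ and $u=(1-\tau)v+\tau y$. With $p=R(y)$, the updates are $x^+=y-\tau^2g$ and $v^+=u-\tau g$. Smoothness gives $E(x^+)\le E(y)-\frac{\tau^2}2\|g\|_M^2$, so
\[
\cL(x^+,v^+)\le E(y)-E^\star-\tau\langle g,u-\pi^\star\rangle_M+\tfrac12\|u-\pi^\star\|_M^2.
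\]
Since $\tau(v-y)=y-x$, we have $\tau(u-\pi^\star)=(1-\tau)(y-x)+\tau(y-\pi^\star)$. Convexity of the squared norm and strong convexity of $E$ now give
\begin{align*}
\cL(x^+,v^+)&\le(1-\tau)\big(E(y)+\langle g,x-y\rangle_M-E^\star+\tfrac12\|v-\pi^\star\|_M^2\big)\\
&\quad+\tau\big(E(y)+\langle g,\pi^\star-y\rangle_M+\tfrac12\|y-\pi^\star\|_M^2-E^\star\big)\\
&\le(1-\tau)\cL(x,v).
\end{align*}

\emph{Errors.} Smoothness gives $\|\nabla E\|_M^2\le2\tau^{-2}(E-E^\star)$, so $\sqrt{E-E^\star}$ is Lipschitz with constant $1/(\sqrt2\tau)$. An error $e=p-R(y)$ moves $x^+$ by $\tau^2e$ and $v^+$ by $\tau e$. Each coordinate of the pair
\[
\big(\sqrt{E(x^+)-E^\star},\ \|v^+-\pi^\star\|_M/\sqrt2\big)
\]
then changes by at most $\tau\|e\|_M/\sqrt2$. Hence $\sqrt{\cL}$ changes by at most $\tau\|e\|_M\le\tau\sqrt{\lambda\chi}\,\eta$, where we used $e\in V$.

Write $\cL_k=\cL(x_k,v_k)$. We have shown that $\sqrt{\cL_{k+1}}\le(1-\tau/2)\sqrt{\cL_k}+\tau\sqrt{\lambda\chi}\,\eta$. Also $\cL_0\le\tau^{-2}\|X-\pi^\star\|_M^2\le\tau^{-2}\lambda\chi\rho^2$. Therefore
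\begin{equation}\label{eq:potential}
\sqrt{\cL_k}\le\sqrt{\lambda\chi}\big(e^{-\tau k/2}\rho/\tau+2\eta\big).
\end{equation}

\emph{The three claims.} The points $x_k$ and $v_k$, and hence $y_k$, are within $\sqrt{2\cL_k}$ of $\pi^\star$ in $\|\cdot\|_M$. With \eqref{eq:lipschitz} and \eqref{eq:potential}, this proves (i). Claim (ii) follows from \eqref{eq:recover} at $Y=x_T$ and \eqref{eq:potential}. For $t=0$, the definition of $E$ gives $f_{M,C}(R(Y))+E(Y)=\frac12\|Y-R(Y)\|_M^2$. Since $E(Y)\ge-f_{M,C}(\pi^\star)$,
\[
f_{M,C}(R(x_T))-f_{M,C}(\pi^\star)\le\tfrac12\|\nabla E(x_T)\|_M^2\le\tau^{-2}\cL_T.
\]
This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:momentum}]
Apply parts (ii) and (iii) of Lemma~\ref{lem:momentum} with $\chi=\kappa$, $\rho=2$, and $\tau^{-2}=1+\kappa$. Then use $\|\cdot\|_1\le\|\cdot\|_b$ and $\lambda\kappa=\beta\|H\|_\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sketch}}
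We use the matrix deviation inequality \cite[Theorem 1.4]{LMPV}. Let $G$ be an $r\times d$ matrix of independent random signs, let $\mathcal S\subset\R^d$ be bounded, and let $u\ge0$. With probability at least $1-e^{-u^2}$,
\begin{equation}\label{eq:deviation}
\sup_{z\in\mathcal S}\big|\|Gz\|_2-\sqrt r\|z\|_2\big|\le c_1\Big(\mathbb E\sup_{z\in\mathcal S}\gamma^\top z+u\sup_{z\in\mathcal S}\|z\|_2\Big),
\end{equation}
where $\gamma$ is a standard Gaussian vector and $c_1$ is an absolute constant.

\begin{proof}
Let $A'=F^\top F$ and $\mathcal S=\{Fx:x^\top A'x+\mu\|x\|_1^2\le1\}$. This set lies in the unit ball. The columns of $F$ have squared norm at most $\mu(\kappa(A)+1)$, so
\[
\mathbb E\sup_{z\in\mathcal S}\gamma^\top z\le\mu^{-1/2}\,\mathbb E\|F^\top\gamma\|_\infty\le\sqrt{2(\kappa(A)+1)\log(2n)}.
\]
Take $u^2=\log(1/q)$. If $c_0$ is large enough, the right side of \eqref{eq:deviation} is at most $\sqrt r/20$. On the event \eqref{eq:deviation}, every $z\in\mathcal S$ then satisfies
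\[
\big|\|Gz\|_2^2/r-\|z\|_2^2\big|\le\tfrac1{20}\big(2+\tfrac1{20}\big)\le\tfrac19.
\]
By homogeneity, $|x^\top(B-A')x|\le\frac19(x^\top A'x+\mu\|x\|_1^2)$ for all $x\in\R^n$. Since $0\le x^\top(A'-A)x\le\mu\|x\|_1^2/20$, we obtain
\begin{equation}\label{eq:vector}
|x^\top(B-A)x|\le\tfrac15\big(x^\top Ax+\mu\|x\|_1^2\big)\qquad\forall x\in\R^n.
\end{equation}

Taking $x$ to be a coordinate vector gives $B_{ii}\le(6A_{ii}+\mu)/5$. As $B\succeq0$, we have $\|B\|_\infty=\max_iB_{ii}$, which proves the bound on $\kappa(B)$.

Inequality \eqref{eq:vector} also implies $x^\top Ax+\mu\|x\|_1^2\le\frac54(x^\top Bx+\mu\|x\|_1^2)$. Hence
\[
|x^\top(A-B)x|\le\tfrac14\big(x^\top Bx+\mu\|x\|_1^2\big).
\]
Sum this over the columns of $X\in V$. Proposition~\ref{prop:geometry}(i) gives $\mu\sum_j\|X_j\|_1^2\le\lambda\|X\|_b^2$, and \eqref{eq:sketch} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
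The next lemma analyzes the loop in $\Cor_\ell$.

\begin{lemma}\label{lem:correct}
Let $A,B\succeq0$ satisfy \eqref{eq:sketch}, with $\kappa(B)\le\kappa$ and $\kappa\ge1$. Put $\pi^\star=S_A(C)$ and $\Psi(P)=S_B(C+(A-B)P)$. Suppose that couplings $P_0,\ldots,P_k$ satisfy $\|P_0-\pi^\star\|_b\le\rho$ and $\|P_{i+1}-\Psi(P_i)\|_b\le\eta$ for $i<k$. Then
\[
\max\big\{\|P_k-\pi^\star\|_b,\ \|\Psi(P_k)-\pi^\star\|_b\big\}\le\sqrt{2\kappa}\,(2^{-k}\rho+2\eta).
\]
\end{lemma}

\begin{proof}
On $V$, consider the norm $|X|=(\|X\|_B^2+\lambda\|X\|_b^2)^{1/2}$. By Proposition~\ref{prop:geometry}(i),
\[
\sqrt\lambda\,\|X\|_b\le|X|\le\sqrt{2\lambda\kappa}\,\|X\|_b.
\]
If $|X|=|Y|=1$, polarization and \eqref{eq:sketch} give
\[
|\langle X,(A-B)Y\rangle|\le\tfrac1{16}\big(|X+Y|^2+|X-Y|^2\big)\le\tfrac12.
\]
For couplings $P,P'$ and $\Delta=\Psi(P)-\Psi(P')$, inequality \eqref{eq:monotone} now gives $|\Delta|^2\le\frac12|P-P'|\,|\Delta|$. So $\Psi$ contracts by the factor $1/2$ in $|\cdot|$. It fixes $\pi^\star$ by Proposition~\ref{prop:geometry}(iii). Therefore
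\[
|P_{i+1}-\pi^\star|\le\tfrac12|P_i-\pi^\star|+\sqrt{2\lambda\kappa}\,\eta.
\]
Iterating gives $|\Psi(P_k)-\pi^\star|\le|P_k-\pi^\star|\le\sqrt{2\lambda\kappa}\,(2^{-k}\rho+2\eta)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the chain.} Suppose that $\ell<D$ and $\kappa(M_\ell)\le\kappa_\ell$, as holds for $\ell=0$. Then $\kappa(A_{\ell+1})\le\kappa_{\ell+1}/2$. Since $\kappa_{\ell+1}\ge1$, the rank $r_{\ell+1}$ meets the requirement of Proposition~\ref{prop:sketch} with $q=1/(DN)$. Conditionally on the earlier sketches, with probability at least $1-q$, the pair $(A_{\ell+1},M_{\ell+1})$ satisfies \eqref{eq:sketch} and
\[
\kappa(M_{\ell+1})\le(3\kappa_{\ell+1}+1)/5\le\kappa_{\ell+1}.
\]
With probability at least $1-1/N$ this holds at all $D$ levels. We work on this event. It does not depend on $C$, and \eqref{eq:sketch} holds on all of $V$, so the sketches may be reused adaptively.

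\emph{Step 2: correctness.} Distances in this step are in $\|\cdot\|_b$. We claim that each routine has the following property for every cost: if $0<\eta\le\rho$ and $X$ is within $\rho$ of the routine's target, then the output is a coupling within $\eta$ of that target. This holds for $\Cor_{D+1}$ because $A_{D+1}=0$. We argue by induction up the chain.

Suppose that the property holds for $\Cor_{\ell+1}$, and consider $\Acc_\ell$. Put $\chi=\kappa(M_\ell)\le\kappa$. If $\ell<D$, then $\tau_\ell^{-2}=1/t_\ell\ge(1+\chi)/(1+t_\ell\chi)$. If $\ell=D$, then $\tau_D^{-2}=2\kappa_D\ge1+\chi$. So Lemma~\ref{lem:momentum} applies, and in both cases $\tau_\ell^{-2}\le2\kappa$. If the inner calls so far were accurate to $\eta/\Gamma$, part (i) of that lemma places the next inner target within
\[
\rho+\sqrt2\kappa(\sqrt{2\kappa}+2)\rho\le6\kappa^2\rho\le\Gamma\rho
\]
of $X$. The next inner call is therefore also accurate to $\eta/\Gamma$, and by induction all of them are. The choice of $T$ gives $e^{-\tau_\ell T/2}\rho\le\eta/\Gamma$. By part (ii), the output error is at most
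\[
(1+2\kappa+2\sqrt{2\kappa})\,\eta/\Gamma\le\eta.
\]

Now suppose that the property holds for $\Acc_\ell$, where $\ell\ge1$, and consider $\Cor_\ell$. If the inner calls so far were accurate to $\eta/\Gamma$, Lemma~\ref{lem:correct} places the next inner target within $(1+3\sqrt{2\kappa})\rho\le\Gamma\rho$ of $X$. So all inner calls are accurate to $\eta/\Gamma$. The same lemma bounds the output error by $3\sqrt{2\kappa}\,\eta/\Gamma\le\eta$. This proves the claim.

The main loop thus maintains $\|X-S_H(C)\|_b\le\rho$. It stops after $\lceil\log_2(2/\epsilon)\rceil$ phases, with error at most $\epsilon$.

\emph{Step 3: the number of calls.} The recursion has $2D+1$ layers below $\Acc_0$. Each layer multiplies $\rho$ by $\Gamma$ and divides $\eta$ by $\Gamma$. Every requested tolerance is therefore at least $\epsilon/(2\Gamma^{2D+1})$, and $\log(\Gamma\rho/\eta)=O(\Lambda)$ in every call. A call of $\Acc_\ell$ makes $O(\Lambda\sqrt{\kappa_\ell/\kappa_{\ell+1}})$ inner calls, and a call of $\Cor_\ell$ with $\ell\le D$ makes $O(\Lambda)$. The ratios telescope. In one phase there are
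\[
O\big(\sqrt{\kappa/\kappa_{\ell+1}}\,\Lambda^{2\ell+1}\big)\text{ calls of }\Cor_{\ell+1},\qquad
O\big(\sqrt{\kappa/\kappa_\ell}\,\Lambda^{2\ell}\big)\text{ calls of }\Acc_\ell,
\]
for $0\le\ell\le D$. Taking $\ell=D$ in the first count proves (i).

A product with $M_\ell$ is needed only to form the cost passed to $\Cor_{\ell+1}$, to $\Acc_{\ell+1}$ (if $\ell<D$), or to $\Acc_\ell$ (if $\ell\ge1$). One phase therefore uses
\begin{equation}\label{eq:products}
O\big(\sqrt{\kappa/\kappa_{\ell+1}}\,\Lambda^{2\ell+2}\big)
\end{equation}
such products. Since $M_0=H$ and $\kappa_1=\min\{\kappa,n\}$, this proves (ii).

\emph{Step 4: the number of operations.} For real $r\in[1,n]$, let
\[
W(r)=nrm\min\{r,m\}^{\alpha-3}.
\]
This function is nondecreasing, with $W(1)=nm$ and $W(n)=W$. By splitting into square blocks, a product of shapes $\lceil r\rceil\times n$ and $n\times m$, or of shapes $n\times\lceil r\rceil$ and $\lceil r\rceil\times m$, costs $O(W(r))$. For $\ell\ge1$, split $F_\ell$ into $O(\log N)$ groups of at most $\lceil\kappa_\ell\rceil$ rows. A product $F_\ell^\top(F_\ell P)$ then costs $O(W(\kappa_\ell)\log N)$.

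For $1\le\ell\le D$ we have $\kappa_\ell/\kappa_{\ell+1}=\bar\kappa^{1/D}\le n^{1/D}$. By \eqref{eq:products}, the products with $M_\ell$ in one phase cost
\[
O\Big(\sqrt{\kappa/\kappa_\ell}\;W(\kappa_\ell)\;n^{1/(2D)}\Lambda^{2D+2}\log N\Big).
\]
The function $W(r)/\sqrt r=nm\max\{r^{\alpha-5/2},\,r^{1/2}m^{\alpha-3}\}$ is a maximum of monotone functions. Its maximum on $[1,\bar\kappa]$ is therefore attained at an endpoint, which gives
\[
\sqrt{\kappa/\kappa_\ell}\;W(\kappa_\ell)\le nm\sqrt\kappa+\sqrt{\kappa/\bar\kappa}\;W(\bar\kappa)\le nm\sqrt\kappa+W(1+\sqrt{\kappa/n}).
\]
The products with $H$ cost $O(W)$ each and are counted in (ii). The remaining work is $O(nm)$ per call.

Finally, the Cholesky factorization of the positive definite matrix $A_1+(\mu/20)I$ costs $O(n^\alpha)$ \cite{BH}. Since $r_\ell=O(n\log N)$, forming the factors $F_\ell$ costs $O(n^\alpha\log^2N)$. Summing over levels and phases proves (iii).
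\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}
\begin{proof}
(i) We may assume $\delta\le0.3$. Take $\alpha=\omega+\delta/3<5/2$, and choose $D$ with $1/(2D)\le\delta/3$. If $\kappa\ge1$, use Theorem~\ref{thm:main}. Checking the cases $n\le m$ and $n>m$ gives
\[
W\le N^\alpha,\qquad W/\sqrt n\le N^{\alpha-1/2}\le N^2.
\]
Both $\Lambda$ and $\log(2/\epsilon)$ are at most polylogarithmic in $N$. The work outside the Sinkhorn calls is thus within the stated bound. If $\kappa<1$, use Theorem~\ref{thm:momentum} with $O(\log(2/\epsilon))$ iterations and $\eta=\epsilon/8$.

It remains to implement each Sinkhorn call in $N^{2+o(1)}$ operations. On the event of Step 1 above, all matrices in the chain have entries of magnitude at most $\|H\|_\infty$. Each layer of the recursion therefore changes the entries of the cost by at most $2\|H\|_\infty$. So a call has a cost $C'$ and an accuracy $\eta$ for which $\|C'\|_\infty/\lambda$ and $1/\eta$ are at most $\exp(\log^{O(1)}N)$. The same is true when $\kappa<1$.

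Round the entries of $C'/\lambda$ to dyadic rationals with error at most $\eta/2$. By Proposition~\ref{prop:geometry}(ii), this moves the minimizer by at most $\eta/2$ in $\|\cdot\|_b$. Apply the algorithm of \cite{CKL}, with a larger constant $c$, to reach additive error $\eta^2/8$ in the rounded problem. By \eqref{eq:growth}, its output is within $\eta/2$ of that problem's minimizer.

There are at most $\exp(\log^{O(1)}N)$ calls. Repeating each one polylogarithmically many times and keeping the best feasible output makes the probability of any failure among them at most $1/N$. The total cost of the calls is $N^{2+o(1)}(1+\sqrt\kappa)$.

(ii) Put $\lambda'=\lambda+\epsilon/(2\log(nm))$, and let $\pi'$ be the minimizer for $\lambda'$. By Remark~\ref{rem:zero}, $\pi'$ is $\epsilon/2$-optimal for $\lambda$. If a coupling $\pi$ satisfies $\|\pi-\pi'\|_1\le d\le1/2$, then $|h(\pi)-h(\pi')|\le d\log(nm/d)$ \cite[Theorem 17.3.3]{CT}. The two objective values therefore differ by at most
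\[
(\|H\|_\infty+\|C\|_\infty)\,d+\lambda d\log(nm/d)\le U\epsilon d\,\big(2+\log(nm/d)\big).
\]
This is at most $\epsilon/2$ for some $d\ge\exp(-\log^{O(1)}N)$. Apply (i) with $\lambda'$, $d$, and $\delta/2$ in place of $\lambda$, $\epsilon$, and $\delta$, and with a larger $c$. The bound follows from $\lambda'\ge\max\{\lambda,\epsilon\}/(2\log(nm))$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hardness}}
\begin{proof}
Let $A,B$ be the two sign matrices, and let $s=(1,-1)^\top$. We may assume that $N$ is large. Define the $N\times N$ matrices
\[
H_0=ss^\top\otimes\begin{pmatrix}pI&A\\A^\top&pI\end{pmatrix},\qquad
Z=ss^\top\otimes\begin{pmatrix}B&B\\B&B\end{pmatrix}.
\]
The spectral norm of $A$ is at most $p$, so $H_0\succeq0$. The integer matrices $H_0$, $Z$, and $H_0Z$ have zero row and column sums. The upper left $p\times p$ block of $H_0Z$ is $2(pB+AB)$, so it suffices to recover $H_0Z$.

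Take $H=N^{-5}H_0$, $C=-Z$, and $\lambda=1$. Then $\|H\|_\infty\le N^{-4}$. The entrywise exponential of $Z$ is $\cosh(1)1_N1_N^\top+\sinh(1)Z$, which has constant row and column sums. Hence
\[
\pi^0:=S_0(C)=N^{-2}\big(1_N1_N^\top+\tanh(1)Z\big),\qquad H\pi^0=\tanh(1)N^{-7}H_0Z.
\]
The minimizer satisfies $\pi^\star=S_0(C+H\pi^\star)$. By Proposition~\ref{prop:geometry}(ii), $\|\pi^\star-\pi^0\|_1\le\|H\pi^\star\|_\infty\le N^{-4}$. It follows that $\|H\pi^\star-H\pi^0\|_\infty\le N^{-8}$.

Let $\widehat\pi$ be within $N^{-10}$ of $\pi^\star$ in $\|\cdot\|_1$. All entries of $\pi^\star$ and $\widehat\pi$ are at least $N^{-2}/10$, so their entrywise logarithms satisfy $\|\log\widehat\pi-\log\pi^\star\|_\infty\le10N^{-8}$.

Put $J=I-1_N1_N^\top/N$. The map $X\mapsto JXJ$ is the orthogonal projection onto $V$, and it increases $\|\cdot\|_\infty$ by a factor of at most $4$. The optimality condition for $\pi^\star$ reads $J(\log\pi^\star+H\pi^\star-Z)J=0$. Combining these facts gives, entrywise,
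\[
\frac{N^7}{\tanh(1)}\big(Z-J(\log\widehat\pi)J\big)=H_0Z+O(1/N).
\]
The left side can be computed and rounded to the nearest integers in $N^2\log^{O(1)}N$ operations. The result is $H_0Z$.
\end{proof}

\end{document}
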